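# Feature Portfolios for Decision Robustness in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Choi, Darwiche and Van den Broeck select features for a Bayesian network classifier by maximizing the expected same-decision probability, and observe that the best subset changes with the decision threshold. We ask how many subsets must be prepared so that every threshold has a near-optimal one. For two-class Naive Bayes and additive error $\varepsilon$, the worst-case answer is $\Theta(1/\varepsilon)$, with no dependence on the number of features. If evidence on non-candidate features varies as well, the answer lies between $\Omega(\varepsilon^{-3/2})$ and $O(\varepsilon^{-3/2}\log^2(1/\varepsilon))$. One extra edge, or a third class, destroys these guarantees. With $3k$ binary features and budget $k$, any constant approximation ratio above $1/2$ can require a ninth of all feasible subsets. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-size compilation of these networks supports such a ratio in polynomial time. The constant $1/2$ is sharp for the number of subsets: in any network with fixed evidence, $O(1/\varepsilon)$ subsets attain half the optimum up to an additive $\varepsilon$.

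## 1 Introduction

A classifier is often built once and then used under many conditions. Its threshold moves when the costs of errors change, and each case arrives with its own background evidence. When features are expensive, one would like to choose among them without solving a new optimization problem every time.

We study this question for decision robustness. The same-decision probability (SDP) is the chance that further observations leave a threshold-based decision intact [Choi *et al.*, 2012]. Chen *et al.* [2015] use its expectation (E-SDP) to select features in Naive Bayes networks. Choi *et al.* [2017] extend this to general networks. They compile the network into a circuit, which can be done offline, and then search through the feasible subsets. Their experiments show that the selected subset changes with the threshold. This leaves open how strong the dependence can be, and whether the search too could be moved offline.

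Earlier hardness results concern exact answers to a single query. The SDP is $\mathrm{PP}^{\mathrm{PP}}$-complete in general [Choi *et al.*, 2012] and NP-hard in Naive Bayes [Chen *et al.*, 2013]. Krause and Guestrin [2009] treat selection by value of information, and Simas [2026] treats exact preservation of decisions. Choi and Van den Broeck [2018] let the smaller classifier retune its threshold, but keep the original threshold fixed.

Covering all values of a parameter with few solutions is a familiar goal elsewhere. Examples include approximate Pareto sets [Papadimitriou and Yannakakis, 2000], regularization paths [Mairal and Yu, 2012], and linear-parametric optimization [Nemesch *et al.*, 2025]. Following Gupta *et al.* [2025], we call such a collection a *portfolio*. These methods rely on monotonicity, convexity or continuity, whereas the E-SDP has none of these properties as a function of the threshold. We know of no earlier nontrivial portfolio bound for it.

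Our first contribution is a lower bound for networks that differ from two-class Naive Bayes by one edge or one class. A constant fraction of all feasible subsets can be indispensable. Each has a threshold at which it is almost perfectly robust, while every alternative is barely better than a coin flip. Under a standard complexity assumption, no other polynomial-size compilation avoids the problem. We also show that small portfolios exist up to ratio $1/2$ in every network with fixed evidence.

Second, we show that the extra edge or class is necessary. In two-class Naive Bayes with fixed evidence, $10/\varepsilon+2$ subsets come within $\varepsilon$ of the optimum at every threshold. This holds for any features, costs and budget, and is tight up to a constant factor. Yet finding such a portfolio is NP-hard for every fixed $\varepsilon<1/2$.

Third, we let the threshold vary together with evidence on non-candidate features. For two-class Naive Bayes, the worst-case portfolio size is then $\varepsilon^{-3/2}$, up to a factor $O(\log^2(1/\varepsilon))$.

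## 2 Same-Decision Feature Portfolios

Variables are finite-valued and written in uppercase, with lowercase for their values. Bold letters stand for sets of variables and their instantiations. The hypothesis is a value $d$ of the class variable $D$, and $\bar d$ is its negation.

### 2.1 Motivation and Intuition

A lender must decide whether an applicant is sound, with prior $\Pr(d)=0.5$. There are four binary features. The applicant's category $C$ is nearly uninformative. The checks $Z_1$ and $Z_2$ are passed by almost everyone, and so is an audit $G$. Each feature is positive with the following probability.

| Class | $C$ | $Z_1$ | $Z_2$ | $G$, if $C=+$ | $G$, if $C=-$ |
|---|---|---|---|---|---|
| $d$ | 0.501 | 1 | 1 | 0.94 | 0.94 |
| $\bar d$ | 0.499 | 0.98 | 0.96 | 0.94 | 1 |

Suppose the lender can afford everything except the audit. Over 92% of applicants pass all of $Z_1,Z_2,G$, and their posteriors are as follows.

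| Observed features | $C=+$ | $C=-$ | Decision follows $C$ at threshold |
|---|---|---|---|
| $C$ | 0.501 | 0.499 | 0.500 |
| $C,Z_1$ | 0.506 | 0.504 | 0.505 |
| $C,Z_2$ | 0.511 | 0.509 | 0.510 |
| $C,Z_1,Z_2$ | 0.516 | 0.514 | 0.515 |
| $C,Z_1,Z_2,G$ | 0.516 | 0.499 | all four |

At each of these thresholds, exactly one affordable subset agrees with the full classifier at least 92% of the time. Every other one agrees less than 55% of the time. The checks shift the posterior, and only the right combination places the threshold between the two categories. Section 3 develops this effect with many checks and unit costs.

### 2.2 Problem Statement

An *instance* consists of a network, candidate features $\mathbf F$, positive costs and a budget. A subset of $\mathbf F$ is *feasible* if its total cost is within the budget. A *query* consists of a threshold $T\in(0,1)$ and evidence $\mathbf e$ of positive probability on variables outside $\mathbf F\cup\{D\}$. A decision is positive when the posterior of $d$ is at least $T$.

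**Definition 1.** *The* robustness *of $\mathbf Y\subseteq\mathbf F$ is its E-SDP against the remaining features,*
$$\mathrm{Rob}(\mathbf Y;T,\mathbf e)=\sum_{\mathbf f}\big[\Pr(d\mid\mathbf{fe})=_T\Pr(d\mid\mathbf{ye})\big]\Pr(\mathbf f\mid\mathbf e).$$

Here $\mathbf y$ is the restriction of $\mathbf f$ to $\mathbf Y$, and the bracket indicates that the two posteriors give the same decision. We write $\mathrm{OPT}$ for the largest robustness of a feasible subset at a given query.

**Definition 2.** *A* portfolio *is a collection of feasible subsets. Its* value *at a query is the largest robustness of a member. It is* $\varepsilon$-optimal *for a set of queries if its value is at least $\mathrm{OPT}-\varepsilon$ at each of them.*

Throughout, $0<\varepsilon\le1/2$. Our upper bounds hold for any nonempty family of feasible subsets, whether or not it comes from a budget.

## 3 Lower Bounds with One Extra Edge

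### 3.1 Encoding Subset Sums

Take positive integer weights $b_1,\dots,b_m$ with total $b_*$, and write $b(S)=\sum_{i\in S}b_i$. Choose integers $0\le t_0\le t_1\le b_*$ and a budget $k$ such that
$$b_*-b(S)>t_1-t_0\quad\text{whenever }|S|<k.\tag{1}$$
Fix $\delta\in(0,1/4)$ and put $\kappa=\delta/(2b_*)$.

The network has a binary class with $\Pr(d)=1/2$ and binary unit-cost features $C,G,Z_1,\dots,Z_m$. Its structure is Naive Bayes plus the edge $C\to G$. Each feature is positive with the following probability.

| Feature | Given $d$ | Given $\bar d$ |
|---|---|---|
| $C$ | $1/(1+\exp(-\kappa/2))$ | $1/(1+\exp(\kappa/2))$ |
| $Z_i$ | $1$ | $\exp(-\kappa b_i)$ |
| $G$, if $C=+$ | $\exp(\kappa(t_0-b_*))$ | $\exp(\kappa(t_0-t_1))$ |
| $G$, if $C=-$ | $\exp(\kappa(t_0-b_*))$ | $1$ |

The extra edge matters only under $\bar d$. Splitting $\bar d$ into two classes according to $C$ therefore gives a *three-class Naive Bayes* network with the same robustness values. If $t_0=t_1$, the edge can be deleted, leaving a two-class Naive Bayes network.

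For real $t$, let $T_t$ be the threshold with log-odds $\kappa t$. Write $\mathbf Z_S=\{Z_i:i\in S\}$. We say that $\mathbf Y$ *matches* $t$ if $\mathbf Y=\{C\}\cup\mathbf Z_S$ and $b(S)-\frac12<t\le b(S)+\frac12$.

**Lemma 1.** *Let $t\in[t_0,t_1]$ and let $\mathbf Y$ be feasible. At threshold $T_t$ with no evidence, the robustness of $\mathbf Y$ is at least $1-\delta$ if $\mathbf Y$ matches $t$, and at most $\frac12+\delta$ otherwise.*

All lemmas are proved in the appendix.

### 3.2 Portfolio Size

We set the budget to a third of the features, as in the threshold experiments of Choi *et al.* [2017].

**Proposition 1.** *Let $k\ge2$ and $\delta\in(0,1/4)$. Each statement below holds for some instance with $3k$ binary unit-cost features, budget $k$ and no evidence. The network can be two-class Naive Bayes with one extra edge, or three-class Naive Bayes.*

*(a) At least a ninth of all feasible subsets have a threshold at which their robustness is at least $1-\delta$, while that of every other feasible subset is at most $\frac12+\delta$.*

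*(b) We have $\mathrm{OPT}\ge1-\delta$ for all $T\in[\frac12,\frac12+\frac{\delta}{100}]$. Each feasible subset has robustness above $\frac12+\delta$ on at most a $25\cdot2^{-k}$ fraction of this interval.*

*Proof.* Let $m=3k-2$ and $t_0=0$.

(a) Take $b_i=2^{m+1}+2^i$ and $t_1=k2^{m+1}$. If $|S|<k$, then $b(S)<t_1$. The complement of $S$ has at least $k$ elements, so (1) holds. All subset sums are distinct, so $\{C\}\cup\mathbf Z_S$ is the only subset that matches $b(S)$. There are at least $\binom{3k-2}{k-1}\ge\frac29\binom{3k}{k}$ such subsets. There are at most $2\binom{3k}{k}$ feasible ones, since $\binom{3k}{j-1}\le\frac12\binom{3k}{j}$ for $j\le k$.

(b) Take the weights $1,2,\dots,2^{k-2}$ and $2k-1$ copies of $\lceil2^{k-1}/k\rceil$. Set $t_1=2^{k-1}-1$. Any $S$ with $|S|<k$ omits at least $k$ copies, so (1) holds. By binary expansion, every $t\in[0,t_1]$ has a feasible match.

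We have $2^{k-1}\le b_*\le5\cdot2^{k-1}\le10t_1$. Thus $\kappa t_1\ge\delta/20$, and the thresholds $T_t$ include the stated interval. A single subset matches a log-odds interval of length at most $\kappa\le\delta2^{-k}$. The corresponding thresholds span at most $\delta2^{-k}/4$. $\square$

Given $\gamma>0$, choose $\delta$ so that
$$(\tfrac12+\gamma)(1-\delta)>\tfrac12+\delta.\tag{2}$$
A portfolio whose value is always at least $(\frac12+\gamma)\mathrm{OPT}$ must then contain all the subsets in part (a). Hence storing every feasible subset is optimal to within a factor of nine. Part (b) shows that exponential size is needed even for a threshold drawn uniformly from an interval of constant length.

The ratio $1/2$ cannot be lowered, by an argument in the style of Papadimitriou and Yannakakis [2000].

**Proposition 2.** *For any instance and any fixed evidence, some portfolio of at most $2/\varepsilon+2$ subsets has value at least $\mathrm{OPT}/2-\varepsilon$ at every threshold.*

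*Proof.* Robustness is the sum of two terms. The probability that both decisions are positive is nonincreasing in $T$, and the probability that both are negative is nondecreasing. Fix one term and a level $j\varepsilon\in[0,1]$, with $j$ an integer. As $\mathbf Y$ varies, the sets of thresholds at which this term reaches the level are nested. Keep a feasible $\mathbf Y$ whose set is largest, and do so for both terms and all levels.

At any threshold, one term of an optimal subset is at least $\mathrm{OPT}/2$. Round it down to a level. The subset kept for that term and level reaches the level too. $\square$

### 3.3 Arbitrary Compilation

A circuit might represent exponentially many subsets compactly, so Proposition 1 does not by itself exclude efficient online selection. To exclude it, we use a single network for all inputs of a given size. This method is standard in knowledge compilation [Selman and Kautz, 1996; Cadoli *et al.*, 2002], and Lobstein [1990] showed that subset sum resists preprocessing.

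**Proposition 3.** *The following hold with binary features, unit costs, rational parameters and no evidence.*

*(a) Fix $\delta\in(0,1/4)$. Given a two-class Naive Bayes instance and a threshold, it is NP-hard to distinguish $\mathrm{OPT}\ge1-\delta$ from $\mathrm{OPT}\le\frac12+\delta$.*

*(b) Fix $\gamma>0$. Suppose every two-class Naive Bayes instance with one extra edge has a polynomial-size representation from which a fixed polynomial-time algorithm, given $T$, finds a feasible subset of robustness at least $(\frac12+\gamma)\mathrm{OPT}$ with probability at least $2/3$. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$, regardless of the time needed to build the representation. The same holds for three-class Naive Bayes.*

*Proof.* We reduce from Exact Cover by 3-Sets, which is NP-complete [Garey and Johnson, 1979]. For a universe of size $\nu$, let $k=2\binom{\nu}{3}+1$. Use base-$k$ numbers with one digit for each element and one for each possible triple.

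Each triple contributes two weights. One has a 1 in the digit of the triple. The other has a 1 there and in the digits of its three elements. Sums of these $k-1$ weights produce no carries. Encode an input as the number $t$ with a 1 for every element and for every triple in the input. An exact cover exists if and only if some subset of the weights sums to $t$.

Let $t_{\max}$ have all digits equal to 1, and add $2k-1$ weights equal to $t_{\max}+1$. These occur in no solution. They ensure (1) for every interval $[t_0,t_1]\subseteq[0,t_{\max}]$.

For (a), take $t_0=t_1=t$ and apply Lemma 1. For (b), take $[t_0,t_1]=[0,t_{\max}]$ and choose $\delta$ as in (2). The instance now depends only on $\nu$, so its representation can serve as advice. Run the algorithm on $T_t$, and accept if its output matches $t$. This accepts every yes-input with probability at least $2/3$, and never accepts a no-input. Repeating and fixing the random bits [Adleman, 1978] gives polynomial-size circuits.

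Appendix A.1 shows that the parameters and thresholds can be rounded to polynomially many bits. $\square$

## 4 Covering All Thresholds in Naive Bayes

From now on, $D$ is a binary root and is the only parent of every other variable. Let $P$ and $Q$ be the distributions of $\mathbf F$ given $d$ and $\bar d$, and let $\mu=P+Q$. Evidence affects robustness only through $\pi=\Pr(d\mid\mathbf e)$. If $\pi\in\{0,1\}$, every subset has robustness 1. Otherwise, the decision based on $\mathbf Y$ is positive exactly when $p_{\mathbf Y}\ge u$, where
$$p_{\mathbf Y}=\frac{P(\mathbf y)}{\mu(\mathbf y)}\qquad\text{and}\qquad\frac{u}{1-u}=\frac{T(1-\pi)}{(1-T)\pi}.$$
Only finitely many patterns of decisions arise as $u$ ranges over $(0,1)$. We may therefore restrict $u$ to a finite set $U\subset(0,1)$ of representatives.

Let $A_{\mathbf Y}(u)$ be the event that $[p_{\mathbf Y}\ge u]=[p_{\mathbf F}\ge u]$. The robustness and the optimum become
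$$V_{\mathbf Y}(\pi,u)=\pi P(A_{\mathbf Y}(u))+(1-\pi)Q(A_{\mathbf Y}(u)),\qquad h(\pi,u)=\max_{\mathbf Y\text{ feasible}}V_{\mathbf Y}(\pi,u).$$

Robustness can still jump when the threshold moves slightly. However, for each subset there is one direction in which it cannot fall quickly. Speed is measured by the increasing function
$$\Phi(u)=2u+\mu(p_{\mathbf F}<u)\in[0,4],$$
which is the same for all subsets.

**Lemma 2.** *For every $\mathbf Y\subseteq\mathbf F$ there is a function $g_{\mathbf Y}(\pi,u)$, affine in $\pi$, with the following property. If $\pi\in[0,1]$, $u,u'\in U$ and $(u'-u)\,g_{\mathbf Y}(\pi,u)\ge0$, then*
$$V_{\mathbf Y}(\pi,u')\ge V_{\mathbf Y}(\pi,u)-|\Phi(u')-\Phi(u)|.$$

Fix an optimal subset $\mathbf Y$ for each query $(\pi,u)\in[0,1]\times U$. Call the query *forward* if $g_{\mathbf Y}(\pi,u)\ge0$, and *backward* otherwise. Arguments for forward queries apply to backward ones after reversing the order of $U$ and replacing $\Phi$ by $4-\Phi$ and $g$ by $-g$.

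The next lemma supplies the lower bounds for both this section and the next.

**Lemma 3.** *For every $m\ge1$ there is a two-class Naive Bayes instance with ternary unit-cost candidate features and budget 1, together with $m$ values of evidence and $m^2$ thresholds for each, such that the following holds. If $\varepsilon<1/(200m^2)$, no feasible subset is within $\varepsilon$ of the optimum at two of these $m^3$ queries.*

**Proposition 4.** *Every two-class Naive Bayes instance with fixed evidence has a portfolio of at most $10/\varepsilon+2$ subsets that is $\varepsilon$-optimal for all thresholds. Some such instances require $\Omega(1/\varepsilon)$ subsets.*

*Proof.* Fix $\pi$ and omit it from the notation. Group the forward queries by $\lfloor(h(u)+\Phi(u))/\varepsilon\rfloor$, which takes at most $5/\varepsilon+1$ values. From each group, keep the optimal subset $\mathbf Y$ of the smallest $u$. For any $u'$ in that group, Lemma 2 gives
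$$V_{\mathbf Y}(u')\ge h(u)+\Phi(u)-\Phi(u')\ge h(u')-\varepsilon.$$
Backward queries are symmetric. The lower bound is Lemma 3 with one value of evidence and $m=\Theta(\varepsilon^{-1/2})$. $\square$

For fixed $\varepsilon<1/2$, finding this portfolio is NP-hard: one of its members would reveal the exact cover in Proposition 3(a), for small enough $\delta$. Once the portfolio is available, sampling estimates the robustness of each member to within $\varepsilon$ in polynomial time. Thus offline work does make near-optimal selection tractable for two-class Naive Bayes, in contrast to Proposition 3(b).

## 5 Covering Thresholds and Evidence

Applying Proposition 4 on a grid of priors gives $O(\varepsilon^{-2})$ subsets for all queries. To do better, we use the convexity of $h$ in $\pi$. The obstacle is that the safe direction in Lemma 2 can reverse as $\pi$ changes. We classify queries by the scale at which this happens.

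Extend $V_{\mathbf Y}$ and $h$ to all real priors $\xi$ by the same formulas. Consider a query $(\pi,u)$ with optimal subset $\mathbf Y$. Its *line* is $\ell(\xi)=V_{\mathbf Y}(\xi,u)$, with slope $\sigma\in[-1,1]$. The gap $\psi(\xi)=h(\xi,u)-\ell(\xi)$ is convex, nonnegative and 2-Lipschitz, and it vanishes at $\pi$. Put
$$M(\rho)=\max\{\psi(\pi-\rho),\psi(\pi+\rho)\}\le2\rho.$$

A *pivot* of the query is a zero of $g_{\mathbf Y}(\cdot,u)$ in $[0,1]$. The queries without a pivot form two *blocks*, one forward and one backward. For any other query, fix a pivot $z$ and define three numbers.

- The *radius* $\rho$ is the least number in $[3|z-\pi|,3]$ with $M(\rho)\ge\varepsilon$, or 3 if there is none.
- The *scale* $\eta$ is the least of $\varepsilon,2\varepsilon,4\varepsilon,\dots$ that is at least $M(\rho)$.
- The *width* $w$ is the power of two with $\rho/6<w\le\rho/3$.

These definitions and the continuity of $M$ give $\rho\ge\varepsilon/2$ and $\eta\le4\rho\le12$, as well as
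$$\psi\le\eta\text{ on }[\pi-\rho,\pi+\rho],\tag{3}$$
$$\rho=3\ \text{ or }\ M(\rho)\ge\eta/2,\tag{4}$$
$$\eta=\varepsilon\ \text{ or }\ \rho=3|z-\pi|.\tag{5}$$

The query's *cell* $J$ is a dyadic subinterval of $[0,1]$ of length $w$ that contains $\pi$. Its *epoch* $I$ is the set of $u'\in U$ with $\lfloor\Phi(u')/\eta\rfloor=\lfloor\Phi(u)/\eta\rfloor$. Two queries with pivots belong to the same block if they have the same scale, width, cell, epoch, direction and *slope index* $\lfloor\sigma w/\eta\rfloor$.

There are few blocks at large scales, and blocks at small scales are cheap to cover. The two effects balance.

**Lemma 4.** *For each scale $\eta$ and width $w$, there are $O(\eta^{-3/2})$ nonempty blocks.*

**Lemma 5.** *Each block of scale $\eta$ has a $13\varepsilon$-optimal portfolio of size $O((\eta/\varepsilon)^{3/2})$. For the two blocks without pivots, this holds with $\eta=1$.*

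**Proposition 5.** *Every two-class Naive Bayes instance has a portfolio of $O(\varepsilon^{-3/2}\log^2(1/\varepsilon))$ subsets that is $\varepsilon$-optimal for all thresholds and all evidence on non-candidate features. Some such instances require $\Omega(\varepsilon^{-3/2})$ subsets. The implied constants are absolute.*

*Proof.* Since $\varepsilon\le\eta\le12$ and $\varepsilon/12<w\le1$, there are $O(\log^2(1/\varepsilon))$ pairs $(\eta,w)$. By Lemmas 4 and 5, each contributes $O(\varepsilon^{-3/2})$ subsets, as do the blocks without pivots. Replacing $\varepsilon$ by $\varepsilon/13$ gives the upper bound. The lower bound is Lemma 3 with $m=\Theta(\varepsilon^{-1/2})$. $\square$

## 6 Conclusion

We determined how strongly same-decision feature selection can depend on the threshold. Two-class Naive Bayes admits near-optimal portfolios whose size depends only on the error. With one more edge or class, beating ratio $1/2$ can require a constant fraction of all feasible subsets.

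The constructions of Section 3 use probabilities whose bit length grows with the network. They also rely on the two classifiers sharing a threshold, as they do in the E-SDP, so they do not apply to the retuned objective of Choi and Van den Broeck [2018]. We leave open whether the logarithmic factor in Proposition 5 is needed.

## A Proofs of the Lemmas

### A.1 The Subset-Sum Network

*Proof of Lemma 1.* Let $N$ be the event that $G$ and all $Z_i$ are positive. Given any values of $D$ and $C$, it has probability at least $\exp(-2\kappa b_*)\ge1-\delta$. Since $\Pr(C=+)=1/2$, both $\Pr(N,C=+)$ and $\Pr(N,C=-)$ are at least $(1-\delta)/2$.

On $N$, the posterior log-odds divided by $\kappa$ are as follows.

| Observed | $C=+$ | $C=-$ |
|---|---|---|
| $\mathbf Z_S$ | $b(S)$ | $b(S)$ |
| $C,\mathbf Z_S$ | $b(S)+\frac12$ | $b(S)-\frac12$ |
| $C,G,\mathbf Z_S$ | $b(S)-b_*+t_1+\frac12$ | $b(S)-b_*+t_0-\frac12$ |

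For the full feature set, the entries are $t_1+\frac12$ and $t_0-\frac12$. So the full decision on $N$ follows $C$. A matching subset also follows $C$ on $N$, and hence has robustness at least $1-\delta$.

Every other feasible subset makes a constant decision on $N$. If it omits $C$, its observations are constant on $N$. If it contains $C$ but not $G$, this follows from the second row. If it contains both, then $|S|<k$, and (1) makes both entries at most $t_0-\frac12$. A constant decision disagrees with the full classifier with probability at least $(1-\delta)/2$. $\square$

**Rounding** When $t$ is an integer, every entry in the last two rows is at distance at least $1/2$ from $t$. Every table probability used on $N$ is at least $1/4$, and $T_t\in[1/2,3/4]$. Round the parameters and $T_t$ to $O(\log(m/\kappa))$ bits, keeping equal parameters equal. This preserves all comparisons in those two rows, and changes the distribution by at most $\delta$ in total variation. Subsets that omit $C$ remain constant on $N$. Starting from $\delta/2$ in place of $\delta$ therefore gives the rational instances of Proposition 3 in polynomial time.

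### A.2 The Safe Direction

*Proof of Lemma 2.* Let $\mathbf X=\mathbf F\setminus\mathbf Y$ and $\chi=\operatorname{sign}(Q(\mathbf x)-P(\mathbf x))$. Let $\alpha$ and $\beta$ be the expectations of $\chi$ under $P$ and $Q$, and define
$$g_{\mathbf Y}(\pi,u)=\pi u\alpha+(1-\pi)(1-u)\beta.$$
This function is affine in $\pi$, and is 1-Lipschitz in $u$ for $\pi\in[0,1]$.

Take $u_1<u_2$ in $U$. Let $W_{\mathbf Y}$ be the event $u_1\le p_{\mathbf Y}<u_2$, and define $W_{\mathbf F}$ likewise. We claim that on every outcome with $\mu>0$,
$$\big|\,[A_{\mathbf Y}(u_2)]-[A_{\mathbf Y}(u_1)]-\chi\,[W_{\mathbf Y}]\,\big|\le[W_{\mathbf F}].\tag{6}$$
Outside $W_{\mathbf Y}$, agreement changes only on $W_{\mathbf F}$. On $W_{\mathbf Y}\cap W_{\mathbf F}$, both decisions change, so agreement does not. In both cases (6) holds.

On $W_{\mathbf Y}\setminus W_{\mathbf F}$, only the decision based on $\mathbf Y$ changes, from positive to negative. Agreement is gained if $p_{\mathbf F}<u_1\le p_{\mathbf Y}$, and lost if $p_{\mathbf F}\ge u_2>p_{\mathbf Y}$. Since $P$ and $Q$ are product distributions and $0<p_{\mathbf Y}<1$, these cases have $\chi=1$ and $\chi=-1$ respectively. This proves (6).

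Under each of $P$ and $Q$, the variable $\chi$ is independent of $W_{\mathbf Y}$. By the definition of $p_{\mathbf Y}$, we have $P(W_{\mathbf Y})=\theta\mu(W_{\mathbf Y})$ for some $\theta\in[u_1,u_2]$. Taking expectations in (6) under $\pi P+(1-\pi)Q$ gives
$$\big|V_{\mathbf Y}(\pi,u_2)-V_{\mathbf Y}(\pi,u_1)-\mu(W_{\mathbf Y})\,g_{\mathbf Y}(\pi,\theta)\big|\le\mu(W_{\mathbf F}).$$
As $\mu(W_{\mathbf Y})\le2$, replacing $\theta$ by either endpoint adds at most $2(u_2-u_1)$ to the error. The total error is then at most $\Phi(u_2)-\Phi(u_1)$. The lemma follows by taking $\{u_1,u_2\}=\{u,u'\}$ and replacing $\theta$ by $u$. $\square$

### A.3 The Naive Bayes Lower Bound

*Proof of Lemma 3.* For $1\le i\le m^2$ and $1\le j\le m$, put
$$x_j=\frac jm,\qquad\pi_j=\frac12+\frac{x_j}4,\qquad L_i=2-\frac{i}{2m^2},\qquad a^\pm_{ij}=0.7+\frac{i/m^2-x_j^2\pm4x_j}{100}.$$
Then $L_i\in[1.5,2)$, $a^+_{ij}\in[0.7,0.74]$ and $a^-_{ij}\in[0.65,0.71]$. A feature of *type* $(i,j)$ has the following distributions.

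| Distribution | high | middle | low |
|---|---|---|---|
| $P$ | $a^+_{ij}-0.2L_i$ | $0.2L_i$ | $1-a^+_{ij}$ |
| $Q$ | $0.8-a^-_{ij}$ | $0.2$ | $a^-_{ij}$ |

Its likelihood ratios are at least 2, exactly $L_i$, and less than 1, respectively. Add a non-candidate leaf $E$, with the joint distribution of $D$ and $E$ given by $\Pr(E=j)=1/m$ and $\Pr(d\mid E=j)=\pi_j$. Query $(i,j)$ has evidence $E=j$ and the threshold that corresponds to likelihood ratio $L_i$.

Include equally many conditionally independent features of each type. As their number grows, the log-likelihood ratio of $\mathbf F$ tends to $+\infty$ under $P$ and to $-\infty$ under $Q$, by the law of large numbers. With enough of them, the full decision differs from $D$ with probability at most $1/(400m^2)$ at each of the $m^3$ queries. The robustness of any subset is then within $1/(400m^2)$ of its accuracy in predicting $D$.

Consider a feature of type $(i',j')$ at query $(i,j)$. If $i'\le i$, its middle value gives a positive decision, and its accuracy is
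$$\pi_ja^+_{i'j'}+(1-\pi_j)a^-_{i'j'}=0.7+\frac{j^2+i'-(j-j')^2}{100m^2}.$$
If $i'>i$, its middle value gives a negative decision. Its accuracy is then this expression minus $0.2(\pi_jL_{i'}-(1-\pi_j))\ge0.05$, while the larger index gains at most $0.01$. The empty set has accuracy $1-\pi_j<1/2$.

Thus a feature of type $(i,j)$ beats the empty set and every other type by at least $1/(100m^2)$ in accuracy. It does so by at least $1/(200m^2)$ in robustness. Hence only features of type $(i,j)$ are within $\varepsilon$ of the optimum at query $(i,j)$. $\square$

### A.4 Counting the Blocks

We first bound how much the optimum can oscillate.

**Lemma 6.** *For every $\pi\in[0,1]$, the total variation of $h(\pi,\cdot)$ on $U$ is at most 18.*

*Proof.* Omit $\pi$. Let $h^+(u)$ be the maximum of 0 and all values $h(v)+\Phi(v)$ with $v\le u$ forward. Let $h^-(u)$ be the maximum of $-4$ and all values $h(v)-\Phi(v)$ with $v\ge u$ backward. Each function is monotone, with range in an interval of length 5.

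By Lemma 2, both $h^+-\Phi$ and $h^-+\Phi$ are at most $h$. At each $u$, one of them equals $h$, since $u$ is forward or backward. So $h$ is the maximum of two functions that each have variation at most 9. $\square$

*Proof of Lemma 4.* We assign each block a rectangle in the plane of priors and slopes, and then bound the available area.

**Rectangles** Pick one query from the block. Suppose $M(\rho)=\psi(\pi+\rho)$; the other case is its mirror image. Let $0\le\tau\le\eta/(12w)$, so that $\tau\le\eta/(2\rho)$. For all $\zeta\in[0,1]$,
$$\psi(\zeta)\ge\tau(\zeta-\pi)-\eta/2.$$
Indeed, the right side is nonpositive if $\zeta\le\pi+\rho$. Otherwise $\rho<1$, and (4) with convexity gives $\psi(\zeta)\ge(\zeta-\pi)\eta/(2\rho)$.

For $\xi\in J$, we have $\psi(\xi)\le\eta$ by (3), and $\tau|\xi-\pi|\le\eta/12$. With $s=\sigma+\tau$, it follows that
$$h(\zeta,u)\ge h(\xi,u)+s(\zeta-\xi)-2\eta\quad\text{for all }\zeta\in[0,1].\tag{7}$$
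Also $|s|\le3$, because $\eta\le4\rho$.

For an epoch $I$, let $\Omega_I$ be the set of $(\xi,s)\in[0,1]\times[-3,3]$ that satisfy (7) for some $u\in I$. Each block with epoch $I$ thus yields a rectangle of area $\eta/12$ inside $\Omega_I$. Apart from cell boundaries, a point lies in at most four of these rectangles. It determines the cell, and leaves at most two slope indices and two directions.

**Area** Put $r=\sqrt\eta$. Fix $u_0\in I$ and let $f=h(\cdot,u_0)$. Let $o_I(\xi)$ be the difference between the maximum and minimum of $h(\xi,\cdot)$ on $I$. For $r\le\xi\le1-r$, apply (7) with $\zeta=\xi\pm r$. This confines the slopes $s$ with $(\xi,s)\in\Omega_I$ to an interval of length
$$\frac{f(\xi+r)-2f(\xi)+f(\xi-r)+o_I(\xi+r)+2o_I(\xi)+o_I(\xi-r)+4\eta}{r}.$$
The integral of the second difference of $f$ telescopes, and is at most $2r^2$ because $f$ is 1-Lipschitz. The remaining values of $\xi$ contribute area at most $12r$. Therefore
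$$\operatorname{area}(\Omega_I)\le18r+\frac4r\int_0^1o_I(\xi)\,d\xi.$$

There are at most $4/\eta+1\le16/\eta$ epochs. They are disjoint intervals of $U$, so Lemma 6 gives $\sum_Io_I(\xi)\le18$. The total area is thus at most $360/\sqrt\eta$. The number of blocks is at most $48/\eta$ times this quantity. $\square$

### A.5 Covering a Block

*Proof of Lemma 5.* By symmetry, assume the block is forward. Subscripts $i$ and $j$ refer to its queries.

**Nearby lines** Suppose the block has pivots. Since $|z_i-\pi_i|\le\rho_i/3<2w$, the pivot $z_i$ is within $3w\le\rho_j$ of every point of $J$. At a pivot, Lemma 2 applies in both directions. As the queries share an epoch, (3) gives
$$\ell_i(z_i)-\eta\le V_{\mathbf Y_i}(z_i,u_j)\le h(z_i,u_j)\le\ell_j(z_i)+\eta.$$
The slopes of $\ell_i$ and $\ell_j$ differ by at most $\eta/w$. Hence $\ell_i-\ell_j\le5\eta$ on $J$, and by symmetry
$$|\ell_i-\ell_j|\le5\eta\quad\text{on }J.\tag{8}$$

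**The smallest scale** Suppose the block has pivots and $\eta=\varepsilon$. Keep $\mathbf Y_i$ for a query with smallest $u_i$. For any query $j$, consider the affine function $\lambda=V_{\mathbf Y_i}(\cdot,u_j)-\ell_j$. Lemma 2 and (8) give $\lambda(\pi_i)\ge-6\varepsilon$. The point $2\pi_i-\pi_j$ is within $2w\le\rho_j$ of $\pi_j$, so (3) gives $\lambda(2\pi_i-\pi_j)\le\varepsilon$. Therefore
$$\lambda(\pi_j)=2\lambda(\pi_i)-\lambda(2\pi_i-\pi_j)\ge-13\varepsilon,$$
and this one subset covers the block.

**All other blocks** For a block without pivots, set $J=[0,1]$ and $w=\eta=1$. In every remaining block, $g_{\mathbf Y_i}(\cdot,u_i)\ge0$ throughout $J$. Indeed, this affine function is nonnegative at $\pi_i$. Either it has no zero in $[0,1]$, or (5) gives it a zero at distance at least $w$ from $\pi_i$.

If $u_i\le u_j$, Lemma 2 therefore bounds the loss from using $\mathbf Y_i$ at query $j$:
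$$h(\pi_j,u_j)-V_{\mathbf Y_i}(\pi_j,u_j)\le\big(\ell_j(\pi_j)+\Phi(u_j)\big)-\big(\ell_i(\pi_j)+\Phi(u_i)\big).\tag{9}$$

Fix a reference query $0$ in the block, and rescale $J$ to $[0,1]$. Let $x_i$ be the image of $\pi_i$. Let $f_i$ be the line $(\ell_i+\Phi(u_i)-\ell_0-\Phi(u_0))/\eta$ in the new coordinate, and let $s_i$ be its slope. Then $|s_i|\le2$ and $|f_i|\le6$ on $[0,1]$. With pivots, this follows from (8) and the shared epoch and slope index. Without pivots, it follows from $0\le\ell_i\le1$ on $J$ and $0\le\Phi\le4$. The right side of (9) equals $\eta\,(f_j(x_j)-f_i(x_j))$.

We finish with a variant of the nearest-point construction of Dudley [1974]. Put $\omega=\varepsilon/\eta\le1$. Let $c_i$ be a multiple of $\sqrt\omega$ nearest to $x_i+s_i$, and let $m_i=f_i(c_i)-s_i^2/2$. Completing the square gives
$$f_i(x)+\tfrac12(x-c_i)^2=m_i+\tfrac12(x+s_i-c_i)^2.$$
Both $c_i$ and $m_i$ are bounded by absolute constants. Grouping the queries by $c_i$ and $\lfloor2m_i/\omega\rfloor$ thus gives $O(\omega^{-3/2})$ groups. For $i$ and $j$ in one group, the identity at $x=x_j$ yields
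$$f_j(x_j)-f_i(x_j)\le m_j-m_i+\omega/8<\omega.$$
From each group, keep $\mathbf Y_i$ for a query with smallest $u_i$. By (9), its loss throughout the group is at most $\eta\omega=\varepsilon$. $\square$

## References

[Adleman, 1978] Leonard Adleman. Two theorems on random polynomial time. In *FOCS*, 1978.

[Cadoli *et al.*, 2002] Marco Cadoli, Francesco Donini, Paolo Liberatore, and Marco Schaerf. Preprocessing of intractable problems. *Information and Computation*, 176(2), 2002.

[Chen *et al.*, 2013] Suming Chen, Arthur Choi, and Adnan Darwiche. An exact algorithm for computing the same-decision probability. In *IJCAI*, 2013.

[Chen *et al.*, 2015] Suming Chen, Arthur Choi, and Adnan Darwiche. Value of information based on decision robustness. In *AAAI*, 2015.

[Choi and Van den Broeck, 2018] YooJung Choi and Guy Van den Broeck. On robust trimming of Bayesian network classifiers. In *IJCAI*, 2018.

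[Choi *et al.*, 2012] Arthur Choi, Yexiang Xue, and Adnan Darwiche. Same-decision probability: A confidence measure for threshold-based decisions. *International Journal of Approximate Reasoning*, 53(9), 2012.

[Choi *et al.*, 2017] YooJung Choi, Adnan Darwiche, and Guy Van den Broeck. Optimal feature selection for decision robustness in Bayesian networks. In *IJCAI*, 2017.

[Dudley, 1974] Richard Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10(3), 1974.

[Garey and Johnson, 1979] Michael Garey and David Johnson. *Computers and Intractability*. W. H. Freeman, 1979.

[Gupta *et al.*, 2025] Swati Gupta, Jai Moondra, and Mohit Singh. Balancing notions of equity: Trade-offs between fair portfolio sizes and achievable guarantees. In *SODA*, 2025.

[Krause and Guestrin, 2009] Andreas Krause and Carlos Guestrin. Optimal value of information in graphical models. *JAIR*, 35, 2009.

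[Lobstein, 1990] Antoine Lobstein. The hardness of solving subset sum with preprocessing. *IEEE Transactions on Information Theory*, 36(4), 1990.

[Mairal and Yu, 2012] Julien Mairal and Bin Yu. Complexity analysis of the Lasso regularization path. In *ICML*, 2012.

[Nemesch *et al.*, 2025] Levin Nemesch, Stefan Ruzika, Clemens Thielen, and Alina Wittmann. A survey of exact and approximation algorithms for linear-parametric optimization problems. arXiv:2501.11544, 2025.

[Papadimitriou and Yannakakis, 2000] Christos Papadimitriou and Mihalis Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *FOCS*, 2000.

[Selman and Kautz, 1996] Bart Selman and Henry Kautz. Knowledge compilation and theory approximation. *Journal of the ACM*, 43(2), 1996.

[Simas, 2026] Tristan Simas. Less is harder than more: Proving unnecessary complexity. arXiv:2603.14689, 2026.
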